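# Lasso type classifiers with a reject option: oracle inequalities without remainder and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sparse classifiers that may abstain at a fixed cost and are trained with the generalized hinge loss. The known oracle inequalities have leading constant 3 and a remainder of order $(s\log M/n)^{(1+\alpha)/(2+\alpha)}$, where $s$ is the sparsity, $M$ the size of the dictionary and $\alpha$ the margin exponent. Under the hypotheses of the sharpest of them, we show that the lasso satisfies an inequality with leading constant close to 1 and no remainder. Under a sparse eigenvalue condition, a subset selection rule improves the exponent to $(1+\alpha)/2$ and has no remainder once $n\gtrsim s^{1+2/\alpha}\log M$. This exponent and this sample size are both optimal.

## 1. Introduction

The subject of this paper is sparse empirical risk minimization for classifiers that are allowed to abstain. Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,+1\}$ and put $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$. A function $f:\mathcal X\to\mathbb R$ and a threshold $0\le\tau<1$ define the rule that answers $\operatorname{sgn}f(x)$ when $|f(x)|>\tau$ and rejects otherwise. If an error costs 1 and a rejection costs $d\in(0,1/2]$, this rule has risk

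$$R_\ell(f)=\mathbb P\{Yf(X)<-\tau\}+d\,\mathbb P\{|f(X)|\le\tau\}.$$

The risk is smallest for the Bayes discriminant $f_0$, which equals $-1$ where $\eta<d$, equals $+1$ where $\eta>1-d$, and vanishes elsewhere.

We estimate $f_0$ by combinations $\mathsf f_\lambda=\sum_{j=1}^M\lambda_jf_j$ of bounded functions. For a convex loss $\phi$, the lasso $\widehat\lambda$ minimizes

$$\frac1n\sum_{i=1}^n\phi(Y_i\mathsf f_\lambda(X_i))+2r_n|\lambda|_1,\tag{1}$$

where $r_n$ is typically of order $\sqrt{\log M/n}$. Wegkamp [14, Theorems 1 and 5] proved an oracle inequality for its excess $\phi$-risk $\Delta(\widehat\lambda)$, extending work of Tarigan and van de Geer [10]. For the generalized hinge loss, the sharpest version we know is due to Wegkamp and Yuan [15, Theorem 3.3]. Let $\theta$ have $s$ non-zero entries and restricted eigenvalue $\kappa$, and suppose that $r_n(s/\kappa^2)^{1+1/\alpha}$ is below a small constant. Their result is that, with high probability,

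$$\Delta(\widehat\lambda)+\frac{r_n}2|\widehat\lambda-\theta|_1\le3\Delta(\theta)+C\|\mathsf f_\theta-f_0\|_\infty\Big(\frac{r_n^2s}{\kappa^2}\Big)^{\frac{1+\alpha}{2+\alpha}}+n^{-p},\tag{2}$$

where $p\ge1$ enters the choice of $r_n$. They also show that the population version of (1) recovers $\theta$ exactly when $f_0=\mathsf f_\theta$. The exponent in (2) appears in sparse logistic regression as well [1]. Inequalities with leading constant one and a positive remainder are obtained in [2] under a Bernstein condition at the risk minimizer of the class.

The paper proceeds as follows. Section 2 strengthens the general inequality of [14]. It weakens the link between distance and excess risk, and identifies a case in which the remainder disappears.

Section 3 shows that the generalized hinge loss falls into this case. Both remainder terms in (2) can be deleted, whether or not $f_0$ lies in the span of the dictionary, and the constant 3 becomes $1+O(r_n(s/\kappa^2)^{1+1/\alpha})$ (Theorem 3). We then give an adaptive subset selection rule whose remainder has order $(s\log M/n)^{(1+\alpha)/2}$ and vanishes for $n\gtrsim s^{1+2/\alpha}\log M$ (Theorem 4). No estimator improves on this exponent, this sample size or the resulting leading constant (Theorem 5). The lasso, however tuned, may need $n\gtrsim s^{2+2/\alpha}$ (Theorem 6).

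Rates of this faster type were found by Audibert and Tsybakov [3] for plug-in rules, under smoothness of $\eta$ and a strong density assumption. Here $\eta$ is subject to no smoothness assumption and no model. Multiplicative risk bounds also occur in subsampled least absolute deviation regression [6].

Section 4 contains the proofs.

## 2. Oracle inequalities for the excess risk

### 2.1. Preliminaries

We observe $n$ independent copies of $(X,Y)$. We write $P$ for the law of $(X,Y)$, $P_n$ for the empirical measure, and $Qg=\int g\,dQ$. The dictionary satisfies $\|f_j\|_\infty\le C_F$. The loss $\phi\ge0$ is convex and Lipschitz with constant $C_\phi$. Put

$$h_\lambda(x,y)=\phi(y\mathsf f_\lambda(x)),\qquad\Delta(f)=\mathbb E\phi(Yf(X))-\inf_g\mathbb E\phi(Yg(X)),\qquad\Delta(\lambda)=\Delta(\mathsf f_\lambda),$$

with the infimum taken over all measurable $g$.

Let $\widehat\lambda$ minimize (1) over a set $\Lambda\subseteq\mathbb R^M$, which may be the whole space. We compare it with an arbitrary non-random $\theta\in\Lambda$ with support $I$ of size $s$. For $u\in\mathbb R^M$, $u_I$ is the restriction to $I$ and $|u|_0$ is the number of non-zero entries.

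### 2.2. Assumptions

Let $\|\cdot\|$ be the norm of $L_2(\mu)$ for a finite measure $\mu$ on $\mathcal X$.

**Condition 1.** *There are $C_\Delta<\infty$, $0\le\varrho<1$ and $0\le\beta\le1-\varrho$ such that every $\lambda\in\Lambda$ satisfies*

$$\|\mathsf f_{\lambda-\theta}\|\le C_\Delta\|\mathsf f_{\lambda-\theta}\|_\infty^{\varrho}\{\Delta(\lambda)+\Delta(\theta)\}^\beta.$$

By the triangle inequality, Condition 1 of [14] implies this with $\varrho=0$. The idea of keeping a supremum norm in the link comes from [15, Lemma A.1]. There it is the norm of $\mathsf f_\lambda-f_0$. Using $\mathsf f_\lambda-\mathsf f_\theta$ instead is what removes the remainder.

**Condition 2.** *For some $K<\infty$,*

$$C_F^2|u|_1^2\le K\|\mathsf f_u\|^2\tag{3}$$

*whenever $|u_{I^c}|_1\le4|u_I|_1$.*

This is a compatibility condition, and $K$ should be thought of as a multiple of $s$. The restricted eigenvalue condition of [15, Theorem 3.3] gives $K=25C_F^2s/\kappa^2$. If the dictionary is scaled so that $c_\mu\le\|f_j\|\le1$, the coherence condition (10) of [14] and inequality (27) of that paper give $c_\mu|u_I|_1\le c_\mu|u|_1/6+\sqrt s\,\|\mathsf f_u\|$. Condition 2 then holds with $K=900C_F^2s/c_\mu^2$.

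### 2.3. Oracle inequality

Define

$$\widehat r=\sup_{u\ne0}\frac{(P-P_n)(h_{\theta+u}-h_\theta)}{|u|_1},\qquad\nu=\frac\beta{1-\varrho},\qquad\epsilon_n=\frac{10r_n}{C_F}(C_\Delta^2K)^{\frac1{2-2\varrho}}.$$

**Theorem 1.** *Suppose that Conditions 1 and 2 hold and that $\widehat r\le r_n$. If $\nu<1$, then*

$$\Delta(\widehat\lambda)+\frac{r_n}5|\widehat\lambda-\theta|_1\le\Delta(\theta)+\max\Big\{\epsilon_n\Delta(\theta)^\nu,\ \epsilon_n^{1/(1-\nu)}\Big\}.\tag{4}$$

*If $\nu=1$ and $\epsilon_n<1$, then*

$$\Delta(\widehat\lambda)+\frac{r_n}5|\widehat\lambda-\theta|_1\le(1+\epsilon_n)\Delta(\theta).\tag{5}$$

The maximum in (4) is at most $\Delta(\theta)+\epsilon_n^{1/(1-\nu)}$. For $\varrho=0$, the last term has order $(r_n^2s)^{1/(2-2\beta)}$, so (4) contains the bound of [14, Theorem 1] up to constants.

### 2.4. Choice of the tuning parameter $r_n$

In [14, 15] a positive number is added to the denominator of $\widehat r$ to allow a peeling argument. This produces the term $n^{-p}$ in (2). Convexity makes the device unnecessary.

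**Lemma 2.** *Let $0<\delta<1$. Then $\mathbb P\{\widehat r\le r_n\}\ge1-\delta$ whenever*

$$r_n\ge\frac{C_\phi C_F}{\sqrt n}\Big\{2\sqrt{2\log2M}+8+\sqrt{2\log(1/\delta)}\Big\}.\tag{6}$$

For $n\ge2$, all tuning parameters allowed in [14, Corollary 4] or [15, Theorem 3.3] satisfy (6).

## 3. Example: generalized hinge loss

From now on $d\le\tau\le1-d$, $a=(1-d)/d$ and

$$\phi(z)=\max\{0,\ 1-z,\ 1-az\},$$

so that $C_\phi=a$. Bartlett and Wegkamp [4] showed that $\Delta(f_0)=0$ and that $R_\ell(f)-R_\ell(f_0)\le\Delta(f)$ for every $f$. Each upper bound below therefore also bounds the excess classification risk.

As in [14, 15], we take $\mu(dx)=\eta(x)\{1-\eta(x)\}P_X(dx)$. We also impose the same form of Tsybakov's margin condition [11]: for some $A\ge1$ and $0<\alpha<\infty$,

$$\mathbb P\{|\eta(X)-d|\le t\}\le At^\alpha,\qquad\mathbb P\{|\eta(X)-(1-d)|\le t\}\le At^\alpha\qquad(t>0).\tag{7}$$

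The letters $C$ and $c$ denote positive constants that depend only on $d$, $A$ and $\alpha$.

### 3.1. The lasso

**Theorem 3.** *Assume (7) and Condition 2. Let $r_n$ satisfy (6), and suppose that*

$$\epsilon_n=20K(4AK)^{1/\alpha}\frac{r_n}{aC_F}<1.$$

*Then, with probability at least $1-\delta$,*

$$\Delta(\widehat\lambda)+\frac{r_n}5|\widehat\lambda-\theta|_1\le(1+\epsilon_n)\Delta(\theta).$$

No bound on $\Lambda$ or on $\mathsf f_\theta$ is needed. When $\epsilon_n\le1/5$, multiplying by $5/2$ gives (2) without its last two terms. If $f_0=\mathsf f_\theta$, then $\widehat\lambda=\theta$ exactly.

When $\epsilon_n\ge1$, the quantity $(r_n^2K)^{(1+\alpha)/(2+\alpha)}$ is at least of order $r_n$. On the event $\widehat r\le r_n$, however, $\Delta(\widehat\lambda)\le\Delta(\theta)+3r_n|\theta|_1$ holds with no margin or dictionary condition. So in the setting of [14, Theorem 5], where $|\theta|_1$ is bounded, the known remainder is either superfluous or no smaller in order than this elementary one.

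### 3.2. A faster rate

The next estimator is not defined by a convex program. It uses a sparse eigenvalue condition in place of Condition 2.

**Condition 3.** *Inequality (3) holds whenever $|u|_0\le3s$.*

If $\|\mathsf f_u\|\ge\kappa|u|_2$ for these vectors, we may take $K=3C_F^2s/\kappa^2$. Unlike Condition 2, this involves all supports of the given size, but only sparse vectors.

Fix $B\ge1$ and put

$$\Theta_k=\{\lambda:\ |\lambda|_0\le k,\ \|\mathsf f_\lambda\|_\infty\le B\}.$$

The restriction $|\lambda|_1\le C_\Lambda$ of [14] implies this bound with $B=\max(1,C_\Lambda C_F)$.

Suppose that there are $2n$ observations, split into halves with empirical measures $P_n$ and $P_n'$. For $1\le k\le M$, let $\lambda^{(k)}$ minimize $P_nh_\lambda$ over $\Theta_k$. Set $L=\log(4M^2/\delta)$ and, for $j<k$,

$$g_{jk}=h_{\lambda^{(j)}}-h_{\lambda^{(k)}},\qquad e_{jk}=aC_F|\lambda^{(j)}-\lambda^{(k)}|_1\frac Ln,\qquad T_{jk}=2\sqrt{e_{jk}P_n'|g_{jk}|}+4e_{jk}.$$

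We select a candidate by pairwise comparisons, in the spirit of Lepski [8]. Start with $j=1$. For $k=2,\dots,M$ in turn, replace $j$ by $k$ if $P_n'g_{jk}>T_{jk}$. Let $\widetilde\lambda$ be the final $\lambda^{(j)}$. The procedure does not use $s$, $K$, $A$ or $\alpha$.

**Theorem 4.** *Assume (7) and Condition 3 for some $1\le s\le M$, and let $\theta\in\Theta_s$. Put*

$$\gamma=\sqrt{KL/n},\qquad\omega(S)=\min\Big\{K^{1/\alpha}S,\ B^{\frac1{1+\alpha}}S^{\frac\alpha{1+\alpha}}\Big\}.$$

*With probability at least $1-\delta$,*

$$\Delta(\widetilde\lambda)\le\Delta(\theta)+C\gamma\,\omega(\Delta(\theta))+CB\gamma^{1+\alpha}\,\mathbf 1\{C\gamma K^{1/\alpha}\ge1\}.\tag{8}$$

By Young's inequality, (8) gives, for every $n$ and every $0<\varepsilon\le1$,

$$\Delta(\widetilde\lambda)\le(1+\varepsilon)\Delta(\theta)+\frac{CB}{\varepsilon^\alpha}\Big(\frac{KL}n\Big)^{\frac{1+\alpha}2}.\tag{9}$$

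This exponent exceeds the one in (2) for every $\alpha>0$. For $\alpha=1$ and $K\asymp s$, the rate $(s\log M/n)^{2/3}$ becomes $s\log M/n$. If $n>CK^{1+2/\alpha}L$, the indicator in (8) vanishes and

$$\Delta(\widetilde\lambda)\le\Big(1+C\sqrt{K^{1+2/\alpha}L/n}\Big)\Delta(\theta).\tag{10}$$

There is no conflict with the classical lower bounds of exponent $(1+\alpha)/(2+\alpha)$, which alter the Bayes rule on sets of very small mass. Under Condition 3, a non-zero $3s$-sparse combination is non-zero with probability at least $1/K$.

### 3.3. Lower bounds

Let $s\ge2$ and $M\ge s^2$ be powers of two. Let $X=(X',Z)$ be uniform on $\{-1,1\}^{\log_2M}\times[0,1]$. The dictionary consists of the $M$ Walsh functions, that is, all products of coordinates of $X'$.

Put $t_0=\min(d,1-2d)/2$ if $d<1/2$ and $t_0=1/4$ if $d=1/2$, and suppose $A\ge t_0^{-\alpha}$. Let $\mathcal P$ be the set of laws with this marginal that satisfy (7) and $\eta(1-\eta)\ge d/8$. By orthonormality, Conditions 2 and 3 hold throughout $\mathcal P$ with $K=200s/d$.

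**Theorem 5.** *Let $\widehat f$ be any estimator based on $n$ observations, not necessarily in the span of the dictionary. For each of the following statements, there are $P\in\mathcal P$ and $\theta\in\Theta_s$ for which it holds with probability at least $1/3$.*

*(a) If $s\le n\le cs^{1+2/\alpha}$, then $\Delta(\theta)=0$ and $\Delta(\widehat f)\ge c(s/n)^{(1+\alpha)/2}$.*

*(b) Given a multiple $p$ of $1/s$ with $\max\{16/s,(s/n)^{\alpha/2}\}\le p\le1$, we have $\Delta(\theta)\asymp p^{1+1/\alpha}$ and*

$$\Delta(\widehat f)\ge\Delta(\theta)+c\sqrt{s/n}\,\Delta(\theta)^{\alpha/(1+\alpha)}.$$

*(c) We have*

$$\Delta(\widehat f)>\Big(1+c\sqrt{s^{1+2/\alpha}(\log M)/n}\Big)\Delta(\theta),$$

*and moreover $\Delta(\theta)=0$ if $n\le cs^{1+2/\alpha}\log M$.*

For fixed $B$ and $\delta$, parts (a) and (b) match the last two terms of (8) up to powers of $\log M$. Part (c) shows that the sample size and the leading constant in (10) are optimal, including the logarithm.

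For functions with values in $\{-1,0,1\}$, we have $R_\ell(f)-R_\ell(f_0)=d\Delta(f)$. Thresholding $\widehat f$ therefore shows that (a) also holds for the excess classification risk.

The larger sample size required in Theorem 3 is a limitation of the lasso itself.

**Theorem 6.** *Suppose in addition that $M\ge5n^2$, $\min(s,n)\ge C$ and $n\le cs^{2+2/\alpha}$. There is $P\in\mathcal P$, with $f_0=\mathsf f_\theta$ for some $\theta\in\Theta_s$, under which the following has probability at least $0.7$: for every $r_n\ge0$, every minimizer of (1) over $\mathbb R^M$ has positive excess risk.*

We do not know whether a polynomial time method can attain (8).

## 4. Proofs

By rescaling the dictionary, we assume $C_F=1$. Let $\sigma_1,\dots,\sigma_n$ be independent random signs. Besides the Bernstein and bounded differences inequalities, we use the following standard facts; see [5].

* *Symmetrization.* $\mathbb E\sup_g\pm(P_n-P)g\le2\,\mathbb E\sup_gn^{-1}\sum_i\sigma_ig(X_i,Y_i)$.
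* *Contraction.* If the $\varphi_i$ are 1-Lipschitz and $T\subset\mathbb R^n$, then $\mathbb E\sup_{t\in T}\sum_i\sigma_i\varphi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.
* *Finite classes.* $\mathbb E\max_{t\in T}\sum_i\sigma_it_i\le\max_{t\in T}|t|_2\sqrt{2\log|T|}$.
* *Bousquet's inequality.* If $|g|\le1$ and $Pg^2\le v$ on a separable class, then $G=\sup_g(P-P_n)g$ satisfies $G\le2\mathbb EG+\sqrt{2vx/n}+3x/n$ with probability at least $1-e^{-x}$.

### 4.1. Proof of Theorem 1

Put $u=\widehat\lambda-\theta$, $D=\Delta(\theta)$ and $E=\Delta(\widehat\lambda)-D+r_n|u|_1/5$. We may assume $E>0$. Comparing the values of (1) at $\widehat\lambda$ and $\theta$ gives

$$E\le\frac65r_n|u|_1+2r_n(|\theta|_1-|\widehat\lambda|_1)\le\frac{16}5r_n|u_I|_1-\frac45r_n|u_{I^c}|_1.$$

Thus $u\ne0$ and Condition 2 applies to $u$. Since $\|\mathsf f_u\|_\infty\le|u|_1$, Condition 1 yields

$$|u|_1\le\sqrt K\,C_\Delta|u|_1^\varrho(2D+E)^\beta.$$

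Solving for $|u|_1$, we find

$$E\le\frac{16}5r_n|u|_1\le\frac8{25}\epsilon_n(2D+E)^\nu\le\epsilon_n\max(D,E)^\nu.$$

If $E\le D$, this says $E\le\epsilon_nD^\nu$. Otherwise it says $E^{1-\nu}\le\epsilon_n$, which is impossible when $\nu=1$ and $\epsilon_n<1$. Both claims follow. □

### 4.2. Proof of Lemma 2

Let $m$ be half the second derivative of $\phi$, viewed as a measure, and let $a_0=\{\phi'(\infty)+\phi'(-\infty)\}/2$. Then $|a_0|+m(\mathbb R)\le C_\phi$ and

$$\phi(z')-\phi(z)=a_0(z'-z)+\int\{|z'-y|-|z-y|\}\,m(dy).\tag{11}$$

Fix the data and $y$. For $u\ne0$, put $t=|u|_1$, $v_i=Y_i\mathsf f_u(X_i)/t\in[-1,1]$ and $z_i=Y_i\mathsf f_\theta(X_i)-y$. The finite class bound gives

$$\mathbb E_\sigma\sup_u\sum_i\sigma_iv_i\le\sqrt{2n\log2M}.$$

Let $b_i(t)$ be $z_i/t$ clipped to $[-1,1]$. Because $|v_i|\le1$,

$$\frac{|z_i+tv_i|-|z_i|}t=|b_i(t)+v_i|-|b_i(t)|.$$

Relabel so that $z_1\le\dots\le z_n$. Then $b_i(t)$ is non-decreasing in $i$ for every $t$, so $b(t)$ is a convex combination of the vectors $(-1,\dots,-1,1,\dots,1)$. With $\Sigma_k=\sigma_1+\dots+\sigma_k$, the reflection principle gives

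$$\mathbb E_\sigma\sup_t\sum_i\sigma_ib_i(t)\le\mathbb E\max_{0\le k\le n}(\Sigma_n-2\Sigma_k)\le2\mathbb E|\Sigma_n|\le2\sqrt n.$$

Applying contraction to each of the two absolute values, we get

$$\mathbb E_\sigma\sup_u\sum_i\sigma_i\{|b_i(t)+v_i|-|b_i(t)|\}\le\sqrt{2n\log2M}+4\sqrt n.$$

By (11) and symmetrization, $\mathbb E\widehat r\le2C_\phi(\sqrt{2\log2M}+4)/\sqrt n$. Replacing one observation moves $\widehat r$ by at most $2C_\phi/n$, and the bounded differences inequality completes the proof. □

### 4.3. Proof of Theorem 3

Put $w(x)=\min\{|\eta(x)-d|,|\eta(x)-(1-d)|\}\le1$. By (7), $P\{w\le t\}\le2At^\alpha$.

**Lemma 7.** *Let $g=h_\lambda-h_{\lambda'}$ and $\Delta(\lambda)+\Delta(\lambda')\le S$. Then*

$$a^2\|\mathsf f_{\lambda-\lambda'}\|^2\le Pg^2,\qquad P(w|g|)\le S,\qquad P|g|\le2(2A\|g\|_\infty)^{\frac1{1+\alpha}}S^{\frac\alpha{1+\alpha}}.$$

*Proof.* The function $z\mapsto\phi(-z)-\phi(z)$ has slope at least $a$. Hence $a|\mathsf f_{\lambda-\lambda'}(x)|\le|g(x,1)|+|g(x,-1)|$. The first claim follows from $\eta(1-\eta)(y+z)^2\le\eta y^2+(1-\eta)z^2$.

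For the second claim, fix $x$ and put

$$\Phi(z)=\eta\phi(z)+(1-\eta)\phi(-z),\qquad\Psi(z)=\eta|\phi'(z)|+(1-\eta)|\phi'(-z)|.$$

On the intervals $(-\infty,-1)$, $(-1,0)$, $(0,1)$ and $(1,\infty)$, the slopes of $\Phi$ are respectively

$$-a\eta,\qquad\frac{d-\eta}d,\qquad\frac{1-d-\eta}d,\qquad a(1-\eta).\tag{12}$$

Outside $[-1,1]$ we have $\Psi=|\Phi'|$. Inside, $\Psi\le a\le1/d$ and $|\Phi'|\ge w/d$. So $w\Psi\le|\Phi'|$ almost everywhere. Integrate this between $f_0(x)$, which minimizes the convex function $\Phi$, and $\mathsf f_\lambda(x)$. Averaging over $x$ gives

$$\mathbb E\big[w(X)\,|\phi(Y\mathsf f_\lambda(X))-\phi(Yf_0(X))|\big]\le\Delta(\lambda).$$

The same holds for $\lambda'$, and the triangle inequality gives the second claim.

Finally, $P|g|\le2At^\alpha\|g\|_\infty+S/t$ for every $t>0$. Choose $t$ to make the two terms equal, or pass to a limit if $S$ or $g$ is zero. □

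Since $Pg^2\le\|g\|_\infty P|g|$ and $\|g\|_\infty\le a\|\mathsf f_{\lambda-\lambda'}\|_\infty$, the lemma gives Condition 1 on all of $\mathbb R^M$, with

$$\beta=\frac\alpha{2+2\alpha},\qquad\varrho=1-\beta,\qquad C_\Delta^2=2(2A)^{\frac1{1+\alpha}}a^{-\frac\alpha{1+\alpha}}.$$

Then $\nu=1$ and $\epsilon_n$ has the stated value. Theorem 1 and Lemma 2 finish the proof. □

### 4.4. Proof of Theorem 4

Condition 3 forces $K\ge1$, and always $\Delta(\widetilde\lambda)\le2aB$. So (8) is trivial unless $\gamma$ is smaller than a constant of our choice, which we now assume. Write $D=\Delta(\theta)$.

Suppose that $|\lambda-\lambda'|_0\le3s$, that $\mathsf f_\lambda$ and $\mathsf f_{\lambda'}$ are bounded by $B$, and that $\Delta(\lambda)+\Delta(\lambda')\le S$. For $g=h_\lambda-h_{\lambda'}$, Condition 3 and Lemma 7 give

$$a^2|\lambda-\lambda'|_1^2\le KPg^2,\qquad\text{and hence}\qquad\|g\|_\infty\le a|\lambda-\lambda'|_1\le KP|g|.\tag{13}$$

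Combining this with $\|g\|_\infty\le2aB$ and the last claim of Lemma 7, we obtain

$$\|g\|_\infty\le C_1\min(B,K^{1+1/\alpha}S),\qquad P|g|\le C\omega(S).\tag{14}$$

The main step is a chaining bound. It rests on Maurey's sampling argument, applied to bounded systems in [9], and on passing between $L_1$ and $L_2$ entropy for sparse combinations, as Dai and Temlyakov do in [7]. We add a weight adapted to the margin condition. It makes the chaining sum geometric, so that no further logarithms appear.

**Lemma 8.** *Fix the sample, a finite measure $Q\ge P_n$ and a function $W>0$. Let $0\in\mathcal U\subset\mathbb R^M$, and let $g_u$, $u\in\mathcal U$, be functions with $g_0=0$ and*

$$|g_u|\le1,\qquad|g_u-g_v|\le|\mathsf f_{u-v}|,\qquad|u-v|_1^2\le KQ(g_u-g_v)^2.$$

*If $\bar p\ge\max\{1/K,\ QW^{-1-\alpha},\ \sup_uQ(W|g_u|)\}$, then*

$$\mathbb E_\sigma\sup_{u\in\mathcal U}\frac1n\sum_i\sigma_ig_u(X_i,Y_i)\le C\bar p\sqrt{\frac{K\log2M}n}.$$

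*Proof.* Put $q=\alpha+3$, $\vartheta=(\alpha+1)/(\alpha+2)$ and

$$\|g\|_*=\{Q(|g|^qW^{-1-\alpha})/\bar p\}^{1/q}.$$

This is the $L_q$ norm for a measure of mass at most one. We measure diameters in $\mathcal U$ by $\|g_u-g_v\|_*$, so $\mathcal U$ has diameter at most 2.

Let $\mathcal V\subseteq\mathcal U$ have diameter at most $\varepsilon\le2$. Apply Hölder's inequality to the identity $g^2=(W|g|)^\vartheta(|g|^qW^{-1-\alpha})^{1-\vartheta}$. For $u,v\in\mathcal V$, this gives

$$Q(g_u-g_v)^2\le(2\bar p)^\vartheta(\bar p\,\varepsilon^q)^{1-\vartheta}\le2\bar p\,\varepsilon^{2-\vartheta}.\tag{15}$$

Fix $v\in\mathcal V$. For each $u\in\mathcal V$, the vector $u-v$ then lies in the $\ell_1$-ball of radius $R=(2K\bar p\,\varepsilon^{2-\vartheta})^{1/2}$, so it is the mean of a random vertex of that ball. Let $\bar u$ be the average of $m$ independent copies of this vertex. Symmetrization and Khintchine's inequality give, for every $x$,

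$$\big(\mathbb E|\mathsf f_{\bar u}(x)-\mathsf f_{u-v}(x)|^q\big)^{1/q}\le2R\sqrt{q/m}.$$

Take $m=\lceil64qR^2/\varepsilon^2\rceil$. Since $K\bar p\ge1$, we have $m\le CK\bar p\,\varepsilon^{-\vartheta}$. By Fubini's theorem, some value of $\bar u$ satisfies $\|\mathsf f_{\bar u}-\mathsf f_{u-v}\|_*\le\varepsilon/4$. There are at most $(2M)^m$ possible values. Two vectors $u,u'$ assigned the same value satisfy $\|g_u-g_{u'}\|_*\le\|\mathsf f_{u-u'}\|_*\le\varepsilon/2$. So $\mathcal V$ splits into at most $(2M)^m$ sets of diameter at most $\varepsilon/2$.

Iterating from $\mathcal A_0=\{\mathcal U\}$, we obtain nested partitions $\mathcal A_j$ whose cells have diameter at most $2^{1-j}$, with

$$\log|\mathcal A_j|\le CK\bar p\,2^{j\vartheta}\log2M.$$

Choose a point in every cell, taking $0$ at level zero, and let $u_j$ be the point chosen in the cell of $\mathcal A_j$ that contains $u$. By (15), $g_u=\sum_{j\ge1}(g_{u_j}-g_{u_{j-1}})$ on the sample. The $j$th term ranges over at most $|\mathcal A_j|$ functions, each with squared $L_2(P_n)$ norm at most $C\bar p\,2^{-j(2-\vartheta)}$. By the finite class bound, the expectation in the lemma is at most

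$$C\bar p\sqrt{\frac{K\log2M}n}\ \sum_{j\ge1}2^{-j(1-\vartheta)}.$$

The series converges because $\vartheta<1$. □

For $S>2D$, let $\Lambda(S)$ be the set of those $\lambda$ on segments from $\theta$ to points of $\Theta_s$ for which $\Delta(\lambda)+D\le S$.

**Lemma 9.** *There is $C_0\ge1$, depending only on $d$, $A$ and $\alpha$, with the following property. If $C_0\gamma\le1$ and $C_0\gamma\,\omega(S)\le S$, then with probability at least $1-\delta/2$,*

$$\sup_{\lambda\in\Lambda(S)}(P-P_n)(h_\lambda-h_\theta)\le C_0\gamma\,\omega(S).$$

*Proof.* The constants $C$ in this proof do not depend on $C_0$. Put

$$b=\min(B,K^{1+1/\alpha}S),\qquad t=(S/b)^{1/(1+\alpha)},\qquad p=t^\alpha.$$

Then $bp=S/t=\omega(S)$, $p\ge1/K$ and $t\ge C_0\gamma$. For $\lambda\in\Lambda(S)$, set

$$u=\frac{a(\lambda-\theta)}{C_1b},\qquad g_u=\frac{h_\lambda-h_\theta}{C_1b}.$$

The difference of two elements of $\Lambda(S)$ has at most $3s$ non-zero entries. By (13) and (14), the functions $g_u$ therefore satisfy the assumptions of Lemma 8 with $Q=P+P_n$.

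Take $W=1+w/t$. Lemma 7 and (14) give $P(W|g_u|)\le Cp$. Moreover,

$$PW^{-1-\alpha}=(1+\alpha)\int_0^\infty\frac{P\{w\le tz\}}{(1+z)^{2+\alpha}}\,dz\le2Ap.$$

Define

$$\bar p=p+QW^{-1-\alpha}+\sup_uQ(W|g_u|),\qquad\mathcal R=\mathbb E\sup_u\frac1n\sum_i\sigma_ig_u(X_i,Y_i)\le1.$$

Since $W\le1+1/t$, symmetrization and contraction give $\mathbb E\bar p\le Cp+2(1+1/t)\mathcal R$. Lemma 8 and the bound $\gamma(1+1/t)\le2/C_0$ now yield

$$\mathcal R\le C\gamma\,\mathbb E\bar p\le C\gamma p+\frac C{C_0}\mathcal R.$$

For large $C_0$, it follows that $\mathcal R\le C\gamma p$.

We also have $Pg_u^2\le P|g_u|\le Cp$ and $\log(2/\delta)/n\le\gamma^2/K\le\gamma^2p$. By Bousquet's inequality, $\sup_u(P-P_n)g_u\le C\gamma p$ with probability at least $1-\delta/2$. Multiply by $C_1b$ and enlarge $C_0$ if necessary. □

*The candidate of size $s$.* For $C_*\ge1$, put

$$\psi(C_*)=\sup\{E\ge0:\ E\le C_*\gamma\,\omega(2D+E)\}.$$

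The function $\omega$ is increasing and concave, with $\omega(0)=0$. Every $E$ in this set therefore satisfies $E\le3C_*\gamma\,\omega(\max(D,E))$. If $E>D$, this forces both $3C_*\gamma K^{1/\alpha}\ge1$ and $E\le B(3C_*\gamma)^{1+\alpha}$. Hence

$$\psi(C_*)\le3C_*\gamma\,\omega(D)+B(3C_*\gamma)^{1+\alpha}\mathbf 1\{3C_*\gamma K^{1/\alpha}\ge1\}.\tag{16}$$

Write $E_k=\Delta(\lambda^{(k)})-D$. Fix $E>\psi(C_0)$ and put $S=2D+E$, so that $C_0\gamma\,\omega(S)<E\le S$. We localize by convexity, as in [13]. If $E_s>E$, some $\lambda$ on the segment from $\theta$ to $\lambda^{(s)}$ has $\Delta(\lambda)=D+E$. This point belongs to $\Lambda(S)$, and $P_nh_\lambda\le P_nh_\theta$ by convexity. Thus $(P-P_n)(h_\lambda-h_\theta)\ge E$. By Lemma 9, such a point exists with probability at most $\delta/2$. Letting $E$ decrease to $\psi(C_0)$, we get

$$\mathbb P\{E_s>\psi(C_0)\}\le\delta/2.\tag{17}$$

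*The selection step.* Condition on the first half of the sample, and drop the indices from $g_{jk}$, $e_{jk}$ and $T_{jk}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, all pairs $j<k$ satisfy

$$\max\big\{|(P_n'-P)g|,\ \big|(P_n'-P)|g|\big|\big\}\le\sqrt{2eP|g|}+\frac23e\le\frac12P|g|+\frac53e.$$

On this event $P|g|\le2P_n'|g|+10e/3$, and so $|(P_n'-P)g|\le T$. Consequently every replacement lowers the true risk. It suffices to bound $E_j$ for the index $j\le s$ held just after step $s$.

Assume also $E_s\le\psi(C_0)$, as (17) permits. If $j=s$, then (16) gives (8). Otherwise $s$ failed to replace $j$, so $g=g_{js}$ satisfies $Pg\le2T$. By (13), $e\le\gamma^2P|g|$. Therefore $P_n'|g|\le4P|g|$ and $T\le8\gamma P|g|$. Now (14) gives

$$E_j-E_s\le16\gamma P|g|\le C\gamma\,\omega(2D+E_j+E_s).$$

If $E_j>2\psi(C_0)$, then $E_s<E_j/2$, and the display implies $E_j\le4C\gamma\,\omega(2D+E_j)$. Thus $E_j\le\max\{2\psi(C_0),\psi(4C)\}$ in all cases, and (8) follows from (16). □

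### 4.5. Proof of Theorem 5

Let $z_0=0$ if $d<1/2$ and $z_0=-1$ if $d=1/2$. We use laws with $\eta=1-d+\xi$ and $|\xi|\le t_0$. They satisfy $\eta\ge1/4$ and $1-\eta\ge d/2$. By (12), clipping an estimator to $[z_0,1]$ does not increase its risk, and for $|G|\le1$,

$$\Delta\Big(\frac{1+z_0}2+\frac{1-z_0}2G\Big)=c_d\int(|\xi|-\xi G)\,dP_X,\qquad c_d=\frac{1-z_0}{2d}.\tag{18}$$

Let $\widehat F$ be the function $G$ that corresponds to the clipped $\widehat f$.

*Two families of hypotheses.* We use a set $H$ of mass $p$, a number $V$, and a family $\mathcal F$ of $\pm1$-valued functions of $x'$ that equal 1 outside $H$. There are two choices.

(I) The first $\log_2s$ coordinates divide the cube into $s$ cells. Let $H$ be a union of $V\ge16$ cells, so $p=V/s$. By the Varshamov–Gilbert bound [12, Lemma 2.9], there are at least $2^{V/8}$ sign patterns on these cells with pairwise Hamming distances at least $V/8$. These patterns form $\mathcal F$.

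(II) Let $H$ be obtained by fixing the first $\log_2(s/2)$ coordinates, so $p=2/s$. On $H$, let $F$ range over the $2M/s$ Walsh functions of the remaining coordinates. Put $V=\log M$.

In both cases $|\mathcal F|\ge4$, $\log|\mathcal F|\ge V/12$, and $\int_H|F-F'|\,dP_X\ge p/4$ for distinct members. Each $F$ is a combination of at most $s$ Walsh functions, the constant included. Through (18), it therefore corresponds to some $\theta\in\Theta_s$.

*The laws.* Set

$$t=t_0p^{1/\alpha},\qquad\zeta=\min\Big\{1,\ \frac1{20}\sqrt{\frac V{np^{1+2/\alpha}}}\Big\}.$$

For $\upsilon\in[0,1]^N$, let $\pi(z)=1$ if the fractional part of $Nz+\upsilon_{\lceil Nz\rceil}$ is less than $(1+\zeta)/2$, and let $\pi(z)=-1$ otherwise. Then $\int_0^1\pi=\zeta$ for every $\upsilon$. Take $\xi(x',z)=tF(x')\pi(z)$ on $H$ and $\xi=t_0$ elsewhere.

We have $|\xi|=t$ on a set of mass $(t/t_0)^\alpha$ and $|\xi|=t_0$ elsewhere. Also $\eta-d\ge t_0$ when $d<1/2$. So (7) holds and the law belongs to $\mathcal P$. By (18),

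$$\Delta(\theta)=c_d(1-\zeta)tp,\qquad\Delta(\widehat f)-\Delta(\theta)\ge c_dt\int_H|\widehat F-F|\,\pi\,dP_X.\tag{19}$$

*Averaging.* Draw $F$ and $\upsilon$ independently and uniformly. Except with probability $n^2/N$, the points $Z_i$ fall into distinct intervals of the grid of mesh $1/N$. The joint law of $F$ and the data is therefore within total variation $n^2/N$ of the model in which $\xi=t\zeta F$ on $H$.

In that model, the Kullback–Leibler divergence between the sample laws under any two members of $\mathcal F$ is at most

$$np\,\frac{(2t\zeta)^2}{d/8}\le4np^{1+2/\alpha}\zeta^2\le\frac V{100}\le\frac18\log|\mathcal F|.$$

Fano's inequality shows that any guess of $F$ is wrong with probability at least $1-1/8-\log2/\log|\mathcal F|\ge3/8$. Apply this to the member of $\mathcal F$ nearest to $\widehat F$ in $L_1(H)$. In the original model, we obtain $\int_H|\widehat F-F|\,dP_X\ge p/8$ with probability at least $3/8-n^2/N$.

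Given $F$ and the data, the coordinates of $\upsilon$ that belong to intervals without observations are still independent and uniform. Hence $\int_H|\widehat F-F|(\pi-\zeta)\,dP_X$ is a sum of $N$ terms bounded by $4/N$, of which all but at most $n$ are conditionally independent and centered. It tends to zero in probability as $N\to\infty$. For large $N$, some fixed pair $(F,\upsilon)$ therefore satisfies

$$\mathbb P\{\Delta(\widehat f)-\Delta(\theta)\ge c_d\zeta tp/9\}\ge1/3.\tag{20}$$

*Choice of parameters.* For (a), use (I) with $V=\lfloor s\{s/(400n)\}^{\alpha/2}\rfloor$. The assumptions give $16\le V\le s$, $\zeta=1$ and $tp\ge c(s/n)^{(1+\alpha)/2}$.

For (b), use (I) with $V=ps$. Then $\zeta=p^{-1/\alpha}\sqrt{s/n}/20\le1/20$ and $\zeta tp=t_0p\sqrt{s/n}/20$.

For (c), use (II). Then $\zeta=\min\{1,c'\sqrt{s^{1+2/\alpha}(\log M)/n}\}$, where $c'$ depends only on $\alpha$, and $\Delta(\theta)=0$ when $\zeta=1$.

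In each case the claim follows from (19) and (20). □

### 4.6. Proof of Theorem 6

We keep the notation of Section 4.5. Let $H$ be the cell on which the first $\log_2s$ coordinates equal 1. Take $\xi=-t_0s^{-1/\alpha}$ on $H$ and $\xi=t_0$ elsewhere. This law belongs to $\mathcal P$, and

$$f_0=1-(1-z_0)\mathbf 1_H=\mathsf f_\theta$$

for some $\theta\in\Theta_s$. None of the slopes (12) vanishes and the dictionary is linearly independent, so $\theta$ is the only vector with zero excess risk. Suppose that $\theta$ minimizes (1) for some $r_n\ge0$. We derive incompatible bounds on $r_n$, on events that do not depend on $r_n$.

Let $\theta'$ represent the constant function 1. The indicator $\mathbf 1_H$ is the average of $s$ Walsh functions, one of them constant. Hence $|\theta|_1-|\theta'|_1=(1-z_0)(1-2/s)\ge1/2$, and minimality gives $r_n\le P_n(h_{\theta'}-h_\theta)$. The right-hand side has mean $2c_dt_0s^{-1-1/\alpha}$ and variance at most $4a^2/(sn)$. By Chebyshev's inequality, outside an event of probability $0.1$,

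$$r_n\le C\{s^{-1-1/\alpha}+(sn)^{-1/2}\}.\tag{21}$$

Minimality also provides subgradients $v_i\in\partial\phi(Y_i\mathsf f_\theta(X_i))$ such that

$$\Big|\frac1n\sum_iv_iY_if_j(X_i)\Big|\le2r_n\qquad(1\le j\le M).$$

We have $|v_i|\ge1$ whenever $Y_i\mathsf f_\theta(X_i)\le0$, which happens with probability at least $d/2$. For $n\ge80/d$, Chebyshev's inequality shows that there are at least $nd/4$ such indices with probability at least $0.9$. Since $M\ge5n^2$, the points $X_i'$ are distinct with probability at least $0.9$. On these two events, Parseval's identity gives

$$4r_n^2\ge\frac1M\sum_{j=1}^M\Big(\frac1n\sum_iv_iY_if_j(X_i)\Big)^2=\frac1{n^2}\sum_iv_i^2\ge\frac d{4n}.$$

This contradicts (21) when $s\ge C$ and $n\le cs^{2+2/\alpha}$. □
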